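# The Worst-Case Cost of Biased and Noisy Feedback in Fast Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much capacity a fast network utility maximization (NUM) algorithm must lose, in the worst case, when its feedback is biased and noisy. The constraints are linear with arbitrary nonnegative coefficients, and the utilities are increasing and concave with marginal utility of bounded elasticity. An adversary may distort load and price measurements by factors of up to $\beta_y$ and $\beta_q$, and the measurements also carry sub-Gaussian noise of normalized level $\sigma$. We identify a threshold $\theta^*=1/(\beta_y\rho^*)$, where $\rho^*\le\beta_q$ is given by a formula involving only $\beta_q$ and the individual utilities. On every network, a synchronous distributed primal-dual algorithm produces, with high probability, feasible average rates whose utility is at least the optimum for capacities scaled by $(1-\epsilon)\theta^*$. It takes $\tilde O(1/\epsilon+\sigma^2/\epsilon^2)$ rounds, with polylogarithmic dependence on the size and dynamic range of the network. Conversely, when $\beta_y,\beta_q>1$, guaranteeing any fixed fraction above $\theta^*$ on all networks takes a number of rounds linear in the number of sources, even for a centralized algorithm, and the term $\sigma^2/\epsilon^2$ is necessary. For proportional fairness $\rho^*$ is the Specht ratio of $\beta_q$, so that prices known only to within a factor of two cost less than 6% of capacity.**

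***Index Terms*—Biased feedback, converse theorem, network utility maximization, primal-dual algorithm, stochastic approximation, width independence.**

## I. Introduction

### A. Motivation

In the utility maximization view of congestion control [1], links set prices according to their loads, and sources set rates according to the prices of their routes. Neither quantity is observed exactly. Zhang, Zheng, and Chiang [2] studied the consequences. They found that the primal-dual algorithm converges under unbiased errors and returns infinitely often to a certain region under biased ones. In their experiments, large biases could cause divergence. They closed by asking when distributed NUM can be both robust and fast, and which algorithm is the most robust.

A comparison of all algorithms calls for an achievability theorem and a converse. We therefore ask three questions.

- How much of the network's capacity does a given level of bias destroy?
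- Can the rest be recovered in a time that is essentially independent of the network size?
- Could another decomposition, or a central controller, do better?

We answer them in the worst case over networks with linear constraints and multiplicative bias.

### B. Overview of Results

Say that an allocation *attains the fraction $\theta$* if it is feasible and its utility is at least the optimum of the same network with all capacities multiplied by $\theta$. To each utility $U$ we assign a number $\rho(U,\beta)\in[1,\beta]$, defined by an allocation problem with one link and two types of users. The threshold is
$$\theta^*=\frac1{\beta_y\rho^*},\qquad \rho^*=\max_s\rho(U_s,\beta_q).\tag{1}$$
Under the conditions of Section II, we prove the following.

1) *Achievability (Theorem 3.1).* A distributed algorithm attains $(1-\epsilon)\theta^*$ with high probability in $\tilde O(1/\epsilon+\sigma^2/\epsilon^2)$ rounds. The bias factors may be arbitrarily large constants, and the bias may be chosen adaptively.

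2) *Converse (Theorem 4.1).* Let $\beta_y,\beta_q>1$. For each admissible utility, exceeding $\theta^*$ by a fixed amount on all networks with $N$ sources takes $\Omega(N)$ rounds. Reaching $(1-\epsilon)\theta^*$ on all large networks takes $\Omega(\sigma^2/\epsilon^2)$ rounds.

3) *Fair allocations (Proposition 5.1).* For $\alpha$-fair utilities, $\rho$ has a closed form. If $\alpha>0$, then $\ln\rho\sim(\ln\beta_q)^2/(8\alpha)$ as $\beta_q\to1$. Thus load bias has a first-order cost, while price bias has only a second-order cost.

### C. Related Work

*NUM with errors.* Besides [2], Mehyar, Spanos, and Low [3] treat deterministic estimation errors, and [4], [5] treat noisy measurements. These works analyze particular algorithms. Stochastic mirror-prox [6] has a rate of the form $1/\epsilon+\sigma^2/\epsilon^2$ and allows bias. Its bounds involve Lipschitz constants and diameters, which in NUM can grow polynomially with the network.

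*Width-independent algorithms.* With exact feedback, polylogarithmic convergence for packing problems goes back to Luby and Nisan [7]. Garg and Young [8] analyzed multiplicative rate updates for congestion control, and [9]–[11] treat $\alpha$-fair utilities. Diakonikolas and Kornowski [12] recently obtained $\tilde O(1/\epsilon)$ exact matrix-vector products for linear utilities, with a nearly matching deterministic lower bound. Theorem 3.1 retains that order under adversarial bias and for nonlinear utilities. It is well known that multiplicative weights methods pass the error factor of an approximate oracle on to their output [13]. We know of no earlier work that identifies the utility-dependent threshold (1) or proves a converse for it.

*Borrowed ideas.* Measuring loss by a change of scale, and bounding it through an inequality for a single user, are ideas from the price-of-anarchy literature [14]–[16]. That literature also studies misperceived costs [17] and the design of local objectives [18]. The extrapolation in our price update comes from [19], [20].

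### D. Organization

Section II gives the model. Section III presents the algorithm, Section IV the converse, and Section V applications. Section VI concludes. The two theorems are proved in the Appendix.

## II. Problem Formulation

### A. Rate Control

There are $N$ sources and $L$ links. One unit of rate from source $s$ consumes a fraction $A_{ls}\ge0$ of link $l$. In a wireline network, $A_{ls}$ is the reciprocal of the capacity for links on the route and zero elsewhere. On a wireless link it can also depend on the source's channel. Write $\mathcal U(\mathbf x)=\sum_sU_s(x_s)$ and
$$V(\theta)=\max\{\mathcal U(\mathbf x):\mathbf x\ge0,\ A\mathbf x\le\theta\mathbf 1\}.$$
The NUM problem is the case $\theta=1$. An allocation $\mathbf x\ge 0$ *attains* $\theta$ if $A\mathbf x\le\mathbf 1$ and $\mathcal U(\mathbf x)\ge V(\theta)$.

**A1.** *Condition on the utilities:* Each $U_s$ is continuously differentiable on $(0,\infty)$, with $U_s'>0$ and
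$$r^{-\kappa}U_s'(x)\le U_s'(rx)\le U_s'(x)\qquad(x>0,\ r\ge1).$$
We set $U_s(0)=U_s(0+)$, which may be $-\infty$.

**A2.** *Condition on the dynamic range:* For every $s$, both $\max_lA_{ls}$ and $U_s'(1)$ lie in $[1/\Gamma,\Gamma]$.

Condition A1 covers linear utilities and $\alpha$-fair utilities with $\alpha\le\kappa$. Different sources may have different utilities.

### B. Noisy Feedback

Time proceeds in synchronous rounds. In each round the sources choose rates $\mathbf x\ge0$ and the links choose prices $\boldsymbol\lambda\ge0$. The loads are $\mathbf y=A\mathbf x$, and the route prices are $\mathbf q=A^T\boldsymbol\lambda$. Link $l$ observes a number $Y_l$, and source $s$ observes a number $Q_s$. Let $E_n$ denote expectation given the past and the choices made in round $n$.

**A3.** *Condition on the bias:*
$$y_l\le E_nY_l\le\beta_yy_l,\qquad q_s\le E_nQ_s\le\beta_qq_s.$$

**A4.** *Condition on the noise:* The errors $Y_l-E_nY_l$ and $Q_s-E_nQ_s$ are conditionally sub-Gaussian with parameters $\sigma(1+y_l)$ and $\sigma q_s$. Here $Z$ has parameter $v$ if $E_ne^{\gamma Z}\le e^{\gamma^2v^2/2}$ for all real $\gamma$.

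A two-sided bias range reduces to A3 by rescaling the observations. The bias may depend on the entire history, and the errors at different nodes may be correlated.

## III. A Robust Primal-Dual Algorithm

### A. The Distortion Ratio of a Utility

For $U$ satisfying A1 and $\beta\ge1$, define
$$\rho(U,\beta)=\sup\frac{(\pi+(1-\pi)\beta)\,x}{\pi z_1+(1-\pi)\beta z_2},\tag{2}$$
where the supremum is over $\pi\in(0,1)$ and $x,z_1,z_2>0$ such that
$$\pi U(z_1)+(1-\pi)U(z_2)\ge U(x).$$

To interpret (2), let a fraction $\pi$ of the users of a link consume one unit of capacity per unit of rate, and let the others consume $\beta$ units. A controller that cannot tell them apart gives everyone the rate $x$. The ratio compares its consumption with that of an informed controller reaching the same utility.

Taking $z_1=z_2=x$ shows that $\rho\ge1$. Concavity gives $\pi z_1+(1-\pi)z_2\ge x$, so $\rho\le\beta$.

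Each source will replace its marginal utility by
$$W(x)=\beta\sup_{z>x}\frac{U(z)-U(x)}{\rho z-x},\qquad\rho=\rho(U,\beta).\tag{3}$$

*Lemma 3.1:* Under A1, for $x>0$ and $r\ge1$,
$$2^{-\kappa-1}U'(x)\le W(x)\le\beta U'(x),\qquad r^{-\kappa}W(x)\le W(rx)\le W(x).\tag{4}$$
Moreover, for all $x,z>0$ and $b\in[1,\beta]$,
$$b\,(U(z)-U(x))\le W(x)(\rho z-x).\tag{5}$$

*Proof:* We can write
$$W(x)=\beta\sup_{v>1}\frac1{\rho v-1}\int_1^vU'(xw)\,dw.$$
With A1 this gives (4); for the lower bound on $W$, take $v=2$.

Inequality (5) holds by definition for $z>x$. For $x/\rho\le z\le x$, its left side is nonpositive and its right side is nonnegative. Let $z<x/\rho$. Given $z_1>x$, choose $\pi$ with
$$\pi(U(z_1)-U(x))=(1-\pi)(U(x)-U(z)).$$
By (2), $\pi(\rho z_1-x)\ge(1-\pi)\beta(x-\rho z)$. Dividing these relations gives
$$\beta\,\frac{U(z_1)-U(x)}{\rho z_1-x}\le\frac{U(x)-U(z)}{x-\rho z}.$$
Taking the supremum over $z_1$ proves (5) for $b=1$. The left side of (5) is negative, so larger $b$ follow. □

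### B. The Algorithm

Fix an accuracy $\epsilon\in(0,1/8]$ and a failure probability $p\in(0,1)$. Let
$$R=\left\lceil\max\left\{R_0,\ \ln\frac{NL\Gamma}{\epsilon p}\right\}\right\rceil,$$
where $R_0$ is a constant, and put
$$\eta=R^{-5},\qquad T=\lceil R^{14}/\epsilon\rceil,\qquad m=1+\lfloor\sigma^2R^{10}/\epsilon\rfloor,$$
$$x_{\min}=e^{-2R},\qquad\mu_{\min}=e^{-(\kappa+3)R}.$$
Source $s$ computes $W_s$ from (3), using $U_s$ and $\beta_q$. Initially $x_s(0)=x_{\min}$, $\mu_l(0)=\mu_{\min}$, and $g_l(0)=0$. Step $t=1,\dots,2T$ has three parts.

- **Price posting:** Link $l$ posts
$$\lambda_l(t)=\mu_l(t-1)e^{\eta g_l(t-1)}.\tag{6}$$
- **Source rate updating:** Source $s$ averages its observations over $m$ rounds to obtain $\hat q_s(t)$. With $v=\max\{\hat q_s(t),0\}$, it solves
$$\ln\frac{x}{x_s(t-1)}=\eta\left(1-\frac{v}{W_s(x)}\right)\tag{7}$$
and sets $x_s(t)=\max\{x,x_{\min}\}$.
- **Link updating:** Link $l$ averages its observations over the next $m$ rounds to obtain $\hat y_l(t)$, and sets
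$$g_l(t)=\hat y_l(t)-1+\epsilon,\qquad\mu_l(t)=\max\{\mu_{\min},\ \mu_l(t-1)e^{\eta g_l(t)}\}.\tag{8}$$

By (4), $W_s$ is continuous and nonincreasing, so (7) has exactly one solution. The output is the average rate
$$\bar{\mathbf x}=\frac1T\sum_{t=T+1}^{2T}\mathbf x(t).$$

### C. Achievability

*Theorem 3.1:* There is an $R_0$, depending only on upper bounds for $\kappa,\beta_y,\beta_q$, for which the following holds. Under A1–A4, with probability at least $1-p$,
$$A\bar{\mathbf x}\le\mathbf 1,\qquad\mathcal U(\bar{\mathbf x})\ge\frac1T\sum_{t=T+1}^{2T}\mathcal U(\mathbf x(t))\ge V\big((1-2\epsilon)\theta^*\big),$$
and no load ever exceeds $R^2$. The number of rounds is at most
$$8\left(\frac{R^{14}}\epsilon+\frac{\sigma^2R^{24}}{\epsilon^2}\right).$$

*Sketch of the proof:* Consider the idealized dynamics without noise or floors,
$$\frac{d\ln x_s}{dt}=1-\frac{b_sq_s}{W_s(x_s)},\qquad\frac{d\ln\lambda_l}{dt}=\hat y_l-1,$$
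where $b_s\in[1,\beta_q]$ and $\hat y_l\in[y_l,\beta_yy_l]$. Let $\mathbf z$ achieve $V(\theta^*)$, and take the Lyapunov function
$$\sum_s\int_{x_s}^{z_s}\frac{U_s(z_s)-U_s(r)}r\,dr+\frac1{\beta_y}\sum_l\lambda_l.$$
By (5), its derivative is at most $\mathcal U(\mathbf x)-\mathcal U(\mathbf z)$, whatever the bias.

Two further facts make the discrete algorithm fast. First, rates can grow only slowly, so a large load must have persisted long enough to push a price out of its range. A similar argument bounds the prices faced by active sources. This permits a step size that is only polylogarithmically small. Second, fluctuations in the bias cause discretization errors, but a fluctuating bias is not always at its most harmful value. The resulting slack pays for those errors. Appendix A gives the complete proof.

*Remarks:* 1) Feasibility holds for the average rates. The instantaneous load may exceed capacity.

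2) The exponents of $R$ were chosen to keep the proof short. They are not proposed as protocol parameters.

## IV. The Converse

We now allow any randomized centralized algorithm. It knows the utilities and all parameters other than $A$, sees every observation, and chooses rates and prices freely. This includes algorithms based on any decomposition and any number of time scales.

Fix a utility $U$. An algorithm *guarantees $\theta$ at size $N$* if its output attains $\theta$ with probability at least $3/4$ on every network satisfying A2 with $N$ sources of utility $U$ and $2N$ links, under every feedback satisfying A3 and A4.

*Theorem 4.1:* Let $U$ satisfy A1, let $\beta_y,\beta_q>1$ and $\sigma\ge0$, and let $\theta^*=1/(\beta_y\rho(U,\beta_q))$.

a) For every $\theta>\theta^*$ there are $c>0$ and $\Gamma$ such that, for all large $N$, guaranteeing $\theta$ at size $N$ requires at least $cN$ rounds.

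b) For every $\epsilon\in(0,1/2)$ there is a $\Gamma$ such that, for all large $N$, guaranteeing $(1-\epsilon)\theta^*$ at size $N$ requires at least
$$\frac{\sigma^2}{16\max\{\beta_y,\beta_q\}^2\,\epsilon^2}$$
rounds.

*Sketch of the proof:* The adversary uses the price bias to hide which sources are of which type in (2). It uses the load bias to hide one tight link among many. Each round reveals only a bounded number of bits about the types and tests only a bounded number of links. Appendix B gives the complete proof.

*Remarks:* 1) For $\beta_y,\beta_q>1$, the two theorems show that $\theta^*$ is exactly the supremum of the fractions that can be guaranteed in polylogarithmically many rounds, or in $o(N)$ rounds. When $\sigma^2\ge\epsilon$, the running time in Theorem 3.1 is also optimal up to logarithmic factors.

2) Slow algorithms can do better. If $\sigma=0$, a central controller can activate the sources one at a time and learn every $A_{ls}$ within a factor $\beta_y$. It then attains $1/\beta_y$ after $N$ rounds.

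3) The hard networks have unequal coefficients on a shared link, and part b) uses noise common to all nodes. We claim no converse for the narrower class of wireline routing matrices.

## V. Applications

### A. Fair Allocations

*Proposition 5.1:* Let $U'(x)=wx^{-\alpha}$ [21] and $\beta>1$. Then $W$ is a constant multiple of $U'$, and
$$\rho(U,\beta)=\begin{cases}\beta,&\alpha=0,\\[1mm]\dfrac{(\beta-1)\beta^{1/(\beta-1)}}{e\ln\beta},&\alpha=1,\\[3mm]\dfrac{r(\beta-1)}{\beta^r-1}\left(\dfrac{\beta-\beta^r}{(1-r)(\beta-1)}\right)^{1-1/r},&\text{otherwise, with }r=1-1/\alpha.\end{cases}$$
For fixed $\alpha>0$, $\ln\rho=(\ln\beta)^2/(8\alpha)+O((\ln\beta)^3)$ as $\beta\to1$.

*Proof:* The first claim follows from the integral formula for $W$. For $\alpha=0$, take $z_1=x/\pi$ in (2) and let $z_2,\pi\to0$.

For $\alpha>0$, let $a$ equal $1$ with probability $\pi$ and $\beta$ otherwise. The denominator of (2) is minimized by rates proportional to $a^{-1/\alpha}$. Its minimum is $x(Ea^r)^{1/r}$, which is read as $xe^{E\ln a}$ when $r=0$.

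For $r\ne0$, put $u=Ea^r$ and $k=(\beta-1)/(\beta^r-1)$. The ratio in (2) becomes $(1-k+ku)u^{-1/r}$, which is largest at $u=(k-1)/(k(1-r))$. For $r=0$, put $u=E\ln a$ and $k=(\beta-1)/\ln\beta$. The ratio becomes $(1+ku)e^{-u}$, which is largest at $u=1-1/k$. Substitution gives the formulas.

Finally, the logarithm of the ratio is $\operatorname{Var}(\ln a)/(2\alpha)+O((\ln\beta)^3)$ uniformly in $\pi$, and the largest variance is $(\ln\beta)^2/4$. □

These expressions are Specht's classical bounds on ratios of power means [22]. Table I gives some values.

TABLE I. THE RATIO $\rho$ FOR $\alpha$-FAIR UTILITIES

| $\beta_q$ | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| 1.2 | 1.2 | 1.008 | 1.004 | 1.002 |
| 2 | 2 | 1.125 | 1.061 | 1.030 |
| 10 | 10 | 3.025 | 1.857 | 1.370 |

### B. An Explicit Contraction Region

*Corollary 5.1:* Assume A1–A4, and run the algorithm repeatedly with $\epsilon=p=2^{-k-2}$, $k=1,2,\dots$. With probability one, the distance from the $k$th output to
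$$\mathcal C=\{\mathbf x\ge0:A\mathbf x\le\mathbf 1,\ \mathcal U(\mathbf x)\ge V(\theta^*)\}$$
tends to zero. If $U_s=w_s\ln x_s$ and $\mathbf x^*$ is the optimum, every $\mathbf x\in\mathcal C$ satisfies
$$\sum_sw_s\left(\frac{x_s}{x_s^*}-1-\ln\frac{x_s}{x_s^*}\right)\le\Big(\sum_sw_s\Big)\ln\frac1{\theta^*}.$$

*Proof:* By the Borel–Cantelli lemma, all but finitely many runs succeed. The feasible set is compact, $\mathcal U$ is upper semicontinuous, and the concave function $V$ is continuous on $(0,\infty)$. Hence all limit points lie in $\mathcal C$. For logarithmic utilities, combine $V(\theta)=V(1)+\sum_sw_s\ln\theta$ with the optimality condition $\sum_sw_s(x_s/x_s^*-1)\le0$. □

### C. Random Exponential Marking

Suppose that prices are conveyed by one marking bit per packet [23]. Source $s$ writes a scale $\phi$ in the header, and each link $l$ independently marks the packet with probability $1-e^{-\phi A_{ls}\lambda_l}$. The packet arrives marked with probability $P=1-e^{-\phi q_s}$.

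Let a round consist of $k$ probe packets, and let $K\le k$ be the length of the initial run of marked packets. Truncating the inverse sampling estimator of [24], set
$$Q_s=\frac1{(1-\epsilon/2)\phi}\sum_{i=1}^K\frac1i.$$
The sum has mean $\sum_{i\le k}P^i/i$, which lies between $(1-P^k)\phi q_s$ and $\phi q_s$. If $\phi q_s\in[1/8,4]$, a suitable $k=O(\ln(1/\epsilon))$ therefore gives A3 with $\beta_q=1+\epsilon$. Boundedness gives A4 with parameter $8(1+\ln k)q_s$.

Assume that each source initially knows $\sum_lA_{ls}$ within a factor of two, so that it can choose its first scale. Afterwards it uses $\phi=1/\hat q_s(t-1)$. For the analysis, replace the feedback by its exact value whenever the scale is out of range. Then A3 and A4 always hold for the prices. By (11) and (14) below, no replacement occurs on the success event of Theorem 3.1.

Hence, if the load noise level is bounded, $\tilde O(1/\epsilon^2)$ marking bits per source suffice to attain $(1-3\epsilon)/\beta_y$ with probability at least $1-p$.

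## VI. Conclusion and Future Work

For linear constraints and the feedback model A3–A4, we have determined the worst-case robustness of fast NUM.

- Load bias costs a factor $\beta_y$ of capacity, and price bias costs a factor $\rho^*$.
- Zero-mean noise affects only the convergence time.
- A single time-scale distributed algorithm approaches the threshold that binds all algorithms using $o(N)$ rounds.

We have not treated nonlinear constraints, such as those of random access, or asynchronous updates and heavy-tailed noise. The threshold for wireline routing matrices also remains open.

## APPENDIX

### A. Proof of Theorem 3.1

The letters $c$ and $C$ denote positive constants that depend only on upper bounds for $\kappa,\beta_y,\beta_q$. They may change from line to line. We choose $R_0$ last, so that a power of $R$ exceeds any such constant.

**Step I: The reference point and the noise.** Put $\theta_0=(1-\epsilon)\theta^*\in[c,1]$. Let $\mathbf z^0$ achieve $V(\theta_0)$. By Slater's condition it has a multiplier vector $\boldsymbol\lambda^*$. Define
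$$\Lambda=\sum_l\lambda_l^*,\qquad\mathbf q^*=A^T\boldsymbol\lambda^*,\qquad\mathbf z=\mathbf z^0+x_{\min}\mathbf 1.$$
The optimality conditions and the bound $N\Gamma x_{\min}\le\epsilon e^{-R}$ give
$$U_s'(z_s)\le q_s^*,\qquad A\mathbf z\le(\theta_0+\epsilon e^{-R})\mathbf 1,\qquad V(\theta)\le V(\theta_0)+\Lambda(\theta-\theta_0).\tag{9}$$

Since $z_s^0\le\Gamma$, we have $\Gamma\Lambda\ge q_s^*\ge U_s'(\Gamma)\ge\Gamma^{-\kappa-1}$. Since $x_{\min}\mathbf 1$ is feasible for $V(\theta_0/2)$, (9) gives
$$\Lambda\theta_0/2\le\sum_s\big(U_s(\Gamma)-U_s(x_{\min})\big)\le e^{CR}.$$
Therefore
$$e^{-CR}\le\Lambda\le e^{CR},\qquad L\mu_{\min}\le\epsilon e^{-R}\Lambda.\tag{10}$$

Write $\mathbf y(t)=A\mathbf x(t)$ and $\mathbf q(t)=A^T\boldsymbol\lambda(t)$. Split each batch average into the average of the conditional means and the average of the centered errors:
$$\hat q_s=b_sq_s+\xi_s,\qquad\hat y_l=\beta_yy_l-\omega_l+\zeta_l.$$
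By A3, $b_s\in[1,\beta_q]$ and $0\le\omega_l\le(\beta_y-1)y_l$.

Let $\nu=\sqrt\epsilon R^{-4}$. Let $\mathcal G$ be the event that $|\xi_s|\le\nu q_s$ and $|\zeta_l|\le\nu(1+y_l)$ for all $s,l$ and all steps. By A4, each of these at most $e^{CR}$ conditions fails with probability at most $2e^{-m\nu^2/(2\sigma^2)}\le2e^{-R^2/2}$. If $\sigma=0$, the centered errors vanish.

Steps II–V take place on $\mathcal G$, where
$$q_s/2\le\hat q_s\le2\beta_qq_s,\qquad y_l/2-2\le g_l\le2\beta_yy_l-3/4.\tag{11}$$
Because $g_l\ge-2$, (8) implies
$$\mu_l(t)\le\mu_l(t-1)e^{\eta g_l(t)}+2\eta\mu_{\min}.\tag{12}$$

For a fixed source and step, let $x'=x_s(t-1)$, and let $X(v)$ be the new rate that a price estimate $v\ge0$ would produce. By (7), $X$ is nonincreasing and
$$\eta\left(1-\frac v{W_s(X(v))}\right)\le\ln\frac{X(v)}{x'}\le\eta.\tag{13}$$
The left inequality is an equality whenever $X(v)>x_{\min}$.

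**Step II: Bounds along the trajectory.**

*Lemma A.1:* For $0\le t\le2T$:

a) $y_l(t)\le R^2$ for every $l$;

b) if $x_s(t)>x_{\min}$, then $\hat q_s(t)\le R^4W_s(x_s(t))$;

c) $\sum_l\mu_l(t)\le R^7\Lambda$.

*Proof:* All three hold at $t=0$. Assume that they hold before time $t$. Then $|\eta g_l(\tau)|\le CR^{-3}$ for $\tau<t$. By (6) and (8),
$$\left|\ln\frac{\lambda_l(\tau+1)}{\lambda_l(\tau)}\right|,\ \left|\ln\frac{q_s(\tau+1)}{q_s(\tau)}\right|\le CR^{-3}\qquad(1\le\tau<t),\tag{14}$$
and $\lambda_l(t)/\mu_l(t-1)\in[1/2,2]$.

Suppose that b) fails at time $t$ for source $s$. By (11) and (14), $\hat q_s(\tau)\ge cR^4W_s(x_s(t))$ for every $\tau\ge1$ in $(t-R^3,t]$. If also $x_s(\tau)\ge x_s(t)$, then equality holds in (13) at time $\tau$, and the monotonicity of $W_s$ gives
$$\ln\frac{x_s(\tau-1)}{x_s(\tau)}\ge\eta(cR^4-1)\ge c/R.$$
Apply this backwards from $\tau=t$. Time $0$ cannot be reached, since $x_s(0)=x_{\min}$. Hence $t>R^3$ and $x_s(t-R^3)\ge x_{\min}e^{cR^2}>\Gamma R^2$. This contradicts a) at time $t-R^3$, because $x_s\le\Gamma\max_ly_l$. Thus b) holds.

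For c), note first that $y_l(t)\le2R^2$ by (13). Let $B$ be the set of sources with $x_s(t)>x_{\min}+z_s/(16\beta_y)$, and let $y_l^B$ be their load on link $l$. By (9), the other sources contribute at most $1/(8\beta_y)$. Hence $g_l(t)\le2\beta_yy_l^B-1/2$, and
$$e^{\eta g_l(t)}\le1-\eta/4+C\eta y_l^B.$$
For $s\in B$, part b), (4), A1, and (9) give $q_s(t)\le CR^4U_s'(x_s(t))\le CR^4q_s^*$. Therefore
$$\sum_l\mu_l(t-1)y_l^B\le2\sum_{s\in B}q_s(t)x_s(t)\le CR^4\boldsymbol\lambda^*\cdot\mathbf y(t)\le CR^6\Lambda.$$
By (10) and (12),
$$\sum_l\mu_l(t)\le(1-\eta/4)R^7\Lambda+C\eta R^6\Lambda\le R^7\Lambda.$$

Finally, suppose that $y_l(t)>R^2$. By (13), $y_l(\tau)>R^2/e$ for every $\tau\ge0$ in $[t-R^5,t]$. Since $y_l(0)\le1$, this forces $t>R^5$. By (11), $g_l\ge R^2/8$ throughout the interval. Thus $\mu_l(t)\ge\mu_{\min}e^{R^2/8}$, which contradicts c) and (10). □

In particular, (14) holds throughout the run, and $\sum_l\lambda_l(t)\le2R^7\Lambda$.

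*Lemma A.2:* Fix a source and a step, and omit their indices. Let $v,v'\in[q/2,2\beta_qq]$.

a) If $\max\{X(v),x'\}>x_{\min}$, then $q\le CR^4W(X(v))$.

b) $|\ln(X(v)/x')|\le C/R$.

c) $|\ln(X(v)/X(v'))|\le C|v-v'|/(Rq)$.

*Proof:* If $x'>x_{\min}$, then (14) and Lemma A.1 give $q\le4R^4W(x')$. Since $X(v)\le e^\eta x'$, part a) follows from (4). If instead $X(v)>x'=x_{\min}$, then (13) gives $v<W(X(v))$, and a) follows again.

Part b) follows from a) and (13), unless both rates equal $x_{\min}$, when it is trivial.

For c), let $v<v'$. We may assume $X(v)>x_{\min}$. Subtract (13) at $v'$ from the equality at $v$, and use $W(X(v'))\ge W(X(v))$. This gives
$$0\le\ln\frac{X(v)}{X(v')}\le\frac{\eta(v'-v)}{W(X(v))}.$$
Now apply a). □

**Step III: The sources.** Fix a source and a step, and write $x=x_s(t)$. Define
$$f(r)=U(z)-U(r),\qquad\Phi(r)=\int_r^z\frac{f(u)}u\,du\ge0,\qquad d=\ln\frac x{x'},\qquad\psi=\frac{f(x)}{W(x)}.$$
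As a function of $\ln r$, $\Phi$ has first derivative $-f(r)$ and second derivative $rU'(r)$. Since $|d|\le1$,
$$\Phi(x')-\Phi(x)\ge f(x)d+c\,xU'(x)d^2.$$

Either equality holds on the left of (13), or $x=x_{\min}\le z$ and so $f(x)\ge0$. In both cases $f(x)d\ge\eta f(x)-\eta\hat q\psi$. If $d\ne0$, Lemma A.2a) gives $U'(x)\ge cR^{-4}q$. Dividing by $\eta=R^{-5}$, we obtain
$$f(x)\le R^5\big(\Phi(x')-\Phi(x)\big)+bq\psi+\xi\psi-2qxd^2.\tag{15}$$

Let $b^*=\beta_q$ if $x\le z$, and $b^*=1$ otherwise. By (5),
$$b\psi=b^*\psi-|b-b^*||\psi|\le\rho^*z-x-|b-b^*||\psi|.\tag{16}$$

The coefficient $\psi$ depends on the noise $\xi$, so we replace it by one that is determined before the batch. Let $b^\circ=\beta_q$ if $x'\le z$, and $b^\circ=1$ otherwise. Put
$$x^\circ=X(b^\circ q),\qquad\psi^\circ=f(x')/W(x^\circ).$$
By A1, (4), and Lemma A.2,
$$|f(x')-f(x)|\le CxW(x)|d|,\qquad\left|\frac{W(x)}{W(x^\circ)}-1\right|\le\frac CR\big(|b-b^\circ|+\nu\big).$$
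Hence $|\psi^\circ-\psi|\le Cx|d|+(|b-b^\circ|+\nu)|\psi|$. If $b^\circ\ne b^*$, then $z$ lies between $x'$ and $x$, which gives $|\psi|\le Cx|d|$. In every case, therefore,
$$|\psi^\circ-\psi|\le Cx|d|+\big(|b-b^*|+\nu\big)|\psi|.\tag{17}$$
Using $|\xi|\le\nu q$ and $C\nu|d|\le d^2+C^2\nu^2$, we get
$$\xi\psi\le\xi\psi^\circ+qxd^2+q|b-b^*||\psi|+C\nu^2q(x+|\psi|).\tag{18}$$
The third term cancels against the slack in (16).

We next bound the last term. If $x\le z$, then $q(x+|\psi|)\le Cqz$ by (5). If $x>z$, then Lemma A.1b), (4), and (9) give
$$q(x+|\psi|)\le2R^4\big(xW(x)+U(x)-U(z)\big)\le CR^4q^*x.$$
Moreover, $\mathbf q\cdot\mathbf z=\boldsymbol\lambda\cdot A\mathbf z\le CR^7\Lambda$ and $\mathbf q^*\cdot\mathbf x=\boldsymbol\lambda^*\cdot\mathbf y\le R^2\Lambda$. Together with (17), these bounds give
$$\sum_sq_s\big(x_s+|\psi_s|+|\psi_s^\circ|\big)\le CR^7\Lambda.\tag{19}$$

Let $F(t)=\sum_s\Phi_s(x_s(t))$. Combining (15), (16), (18), and (19), and using $\nu^2R^7=\epsilon/R$, yields
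$$\begin{aligned}\mathcal U(\mathbf z)-\mathcal U(\mathbf x(t))\le{}&R^5\big(F(t-1)-F(t)\big)+\rho^*\boldsymbol\lambda\cdot A\mathbf z-\boldsymbol\lambda\cdot\mathbf y\\&+\boldsymbol\xi\cdot\boldsymbol\psi^\circ-\sum_sq_sx_sd_s^2+C\epsilon\Lambda/R.\end{aligned}\tag{20}$$

**Step IV: The links.** Fix a link and a step $t\ge2$. Let $\Delta$ denote the change from step $t-1$ to step $t$. For $|a-a'|\le1$,
$$e^a\le e^{a'}\big(1+a-a'+(a-a')^2\big),\qquad1\ge e^{a'}(1-a').$$
Subtract these inequalities with $a=\eta g(t)$ and $a'=\eta g(t-1)$. By (6) and (12),
$$\lambda g\ge R^5\Delta\mu-\eta\lambda(\Delta g)^2-2\mu_{\min}.\tag{21}$$

We have $\Delta g=\beta_y\Delta y-\Delta\omega+\Delta\zeta$. At both times, $\omega^2\le CR^2\omega$ and $|\zeta|\le2\nu R^2$. Also $\lambda(t)\le2\lambda(t-1)$. It follows that
$$\eta\lambda(\Delta g)^2\le C\eta\lambda(\Delta y)^2+\tfrac12\lambda(t)\omega(t)+\tfrac12\lambda(t-1)\omega(t-1)+\nu^2\lambda.\tag{22}$$
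Since $|\Delta x_s|\le2x_s|d_s|$, the Cauchy–Schwarz inequality gives $(\Delta y_l)^2\le4y_l\sum_sA_{ls}x_sd_s^2$. Thus
$$C\eta\sum_l\lambda_l(\Delta y_l)^2\le\sum_sq_sx_sd_s^2.\tag{23}$$

Define
$$H(t)=\frac1{\beta_y}\sum_l\Big(R^5\mu_l(t)+\tfrac12\lambda_l(t)\omega_l(t)\Big)\ge0.$$
Multiply the identity $\beta_yy=g+1-\epsilon+\omega-\zeta$ by $\lambda$ and sum over the links. By (10) and (21)–(23),
$$\boldsymbol\lambda\cdot\mathbf y\ge\frac{1-\epsilon}{\beta_y}\sum_l\lambda_l+\Delta H-\frac{\boldsymbol\lambda\cdot\boldsymbol\zeta}{\beta_y}-\sum_sq_sx_sd_s^2-C\epsilon\Lambda/R.\tag{24}$$

By (9), $\rho^*(A\mathbf z)_l\le(1-\epsilon)/\beta_y+C\epsilon e^{-R}$. Substituting (24) in (20) therefore gives
$$\mathcal U(\mathbf z)-\mathcal U(\mathbf x(t))\le\Psi(t-1)-\Psi(t)+M(t)+C\epsilon\Lambda/R,\tag{25}$$
where $\Psi=R^5F+H\ge0$ and $M=\boldsymbol\xi\cdot\boldsymbol\psi^\circ+\boldsymbol\lambda\cdot\boldsymbol\zeta/\beta_y$.

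**Step V: The transient.** We show that $\Psi(T)\le CR^{13}\Lambda$. Lemma A.1 gives $H(T)\le CR^{12}\Lambda$ and $|\ln(x_s/z_s)|\le CR$. A source with $x_s>z_s$ has $\Phi_s(x_s)\le CRq_s^*x_s$. Such sources contribute at most $CR^3\Lambda$ to $F$.

For the rest, let $\Phi^-(r)=\Phi(\min\{r,z\})$. This function is convex in $\ln r$, with derivative $-f^+(r)$, where $f^+=\max\{f,0\}$. Along the trajectory, $\Phi^-\le CRf^+$. By (13) and (5),
$$\Phi^-(x')-\Phi^-(x)\ge f^+(x)d\ge\eta f^+(x)-C\eta qz.$$
The sum $F^-(t)=\sum_s\Phi_s^-(x_s(t))$ thus satisfies
$$(1+cR^{-6})F^-(t)\le F^-(t-1)+CR^2\Lambda.$$
Since $F^-(0)\le e^{CR}$ and $T\ge R^{14}$, (10) gives $F^-(T)\le CR^8\Lambda$. The bound on $\Psi(T)$ follows.

**Step VI: Concentration.** The sum $\sum_{t=T+1}^{2T}M(t)$ consists of $2mT$ martingale differences, one for each round. Their coefficients are determined before the batch in which they occur. Replace a price batch by zero if $\sum_sq_s|\psi_s^\circ|>R^{10}\Lambda$, and a load batch by zero if $\sum_l\lambda_l(1+y_l)>R^{10}\Lambda$. These conditions are also determined before the batch, and neither occurs on $\mathcal G$.

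By Hölder's inequality, sub-Gaussian parameters are subadditive under arbitrary dependence. Each modified difference therefore has parameter at most $\sigma R^{10}\Lambda/m$. Since $mT\ge\sigma^2R^{24}/\epsilon^2$,
$$\Pr\Big(\mathcal G,\ \sum_{t=T+1}^{2T}M(t)>\frac{T\epsilon\Lambda}R\Big)\le\exp\Big(-\frac{mT\epsilon^2}{4\sigma^2R^{22}}\Big)\le e^{-R^2/4}.$$
The same argument, discarding batches with $y_l>R^2$, gives for each link
$$\Pr\Big(\mathcal G,\ \sum_{t=T+1}^{2T}\zeta_l(t)<-\frac{T\epsilon}2\Big)\le e^{-R^2/4}.$$
So with probability at least $1-e^{CR-R^2/4}\ge1-p$, the event $\mathcal G$ holds and none of these deviations occurs. Assume that this is the case.

Average (25) over $T<t\le2T$. By Step V and (9),
$$\frac1T\sum_{t=T+1}^{2T}\mathcal U(\mathbf x(t))\ge\mathcal U(\mathbf z)-\frac{C\epsilon\Lambda}R\ge V(\theta_0)-\epsilon\theta_0\Lambda\ge V\big((1-\epsilon)\theta_0\big).$$
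Since $(1-\epsilon)\theta_0\ge(1-2\epsilon)\theta^*$, Jensen's inequality completes the utility bound.

For feasibility, (8), (10), and Lemma A.1 give
$$\sum_{t=T+1}^{2T}g_l(t)\le R^5\ln\frac{\mu_l(2T)}{\mu_l(T)}\le CR^6.$$
As $y_l\le g_l+1-\epsilon-\zeta_l$, we conclude that
$$(A\bar{\mathbf x})_l\le1-\epsilon+CR^6/T+\epsilon/2\le1.$$
The algorithm uses $4mT$ rounds, which is within the stated bound. □

### B. Proof of Theorem 4.1

We prove both parts together. In part a), set $h=1$. In part b), set $\theta=(1-\epsilon)\theta^*$ and $h=1+2\epsilon$; we may assume $\sigma>0$. In both cases $\theta h>\theta^*$.

**Step I: The networks.** By (2) and continuity, we can choose $\beta'\in(1,\beta_q)$, $\beta''\in(1,\beta_y)$, $\pi,\delta\in(0,1)$, and $x_0,z_1,z_2>0$ such that
$$\pi U(z_1)+(1-\pi)U(z_2)>U(x_0),\qquad\frac{(1+\delta)\bar z}{\theta h\beta''}\le(1-\delta)\bar ax_0,\tag{26}$$
where $\bar a=\pi+(1-\pi)\beta'$ and $\bar z=\pi z_1+(1-\pi)\beta'z_2$. Put
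$$K=N(1+\delta)\bar z/\theta,\qquad D=\max\{z_1,z_2\}/\theta.$$

Draw independent types $a_1,\dots,a_N$, each equal to $1$ with probability $\pi$ and to $\beta'$ otherwise. The network $A(\mathbf a)$ has $N$ shared links, each with load $\mathbf a\cdot\mathbf x/K$. It also has $N$ private links, with loads $x_s/D$.

The network $A(\mathbf a,j)$ is obtained by multiplying the row of shared link $j$ by $\beta''$, and then the whole matrix by $h$. All these networks satisfy A2 with a $\Gamma$ independent of $N$.

**Step II: The feedback.** Let $r=\beta_y/\beta''>1$. Given rates $\mathbf x\ne0$, let $k$ be the least integer with
$$r^k\ge\beta''\,\frac{\mathbf a\cdot\mathbf x}{\sum_sx_s}.$$
Set $k=0$ if $\mathbf x=0$. The right side lies in $[1,\beta_y\beta_q]$, so $k$ takes at most $J$ values, where $J\ge2$ is independent of $N$.

Let $S$ be the sum of the shared prices, and let $\lambda_s'$ be the price of the private link of source $s$. Define the *reference feedback* as follows.

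- Each shared link observes $r^k\sum_sx_s/K$. This lies between $\beta''\mathbf a\cdot\mathbf x/K$ and $\beta_y\mathbf a\cdot\mathbf x/K$.
- The private link of source $s$ observes $x_s/D$.
- Source $s$ observes $\beta_qS/K+\lambda_s'/D$.

The reference feedback satisfies A3 in $A(\mathbf a)$. In $A(\mathbf a,j)$, the true price of source $s$ is
$$h\left(a_s\,\frac{S+(\beta''-1)\lambda_j}K+\frac{\lambda_s'}D\right).$$
Hence $h$ times the reference feedback satisfies A3 in $A(\mathbf a,j)$ whenever
$$\lambda_j\le\delta'S,\qquad\delta'=\frac{\beta_q/\beta'-1}{\beta''-1}.\tag{27}$$

Let $G_1,G_2,\dots$ be independent standard Gaussian variables, and let $\sigma'=\sigma/\max\{\beta_y,\beta_q\}$. In round $i$, the adversary for $A(\mathbf a)$ returns the reference feedback multiplied by $1+\sigma'G_i$. The adversary for $A(\mathbf a,j)$ returns it multiplied by $h+\sigma'G_i$ when (27) holds, and returns exact feedback otherwise. Both adversaries satisfy A3 and A4.

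**Step III: What a successful algorithm must output.** Suppose that an algorithm guarantees $\theta$ in $n\le cN$ rounds, where $c$ is chosen below. In part b), suppose also that $n\le\sigma'^2/(16\epsilon^2)$; for large $N$ this already implies $n\le cN$.

For $u\in\{1,h\}$, let $\mathcal E_u$ be the experiment in which the algorithm always receives the reference feedback multiplied by $u+\sigma'G_i$. Thus $\mathcal E_1$ is its run on $A(\mathbf a)$.

In any round, at most $1/\delta'$ shared links violate (27). For an independent uniform $j$, the run on $A(\mathbf a,j)$ therefore agrees with $\mathcal E_h$ except with probability at most $n/(\delta'N)$. Feasibility of the output in $A(\mathbf a,j)$, together with (26), implies
$$\bar{\mathbf x}\in[0,D]^N,\qquad\mathbf a\cdot\bar{\mathbf x}\le\frac K{h\beta''}\le(1-\delta)N\bar ax_0.\tag{28}$$
So (28) holds in $\mathcal E_h$ with probability at least $3/4-n/(\delta'N)$.

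In part a), the experiments $\mathcal E_1$ and $\mathcal E_h$ coincide. In part b), they differ only in the means of $n$ Gaussian multipliers. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,(h-1)/(2\sigma')\le1/4$. In either case, (28) holds in $\mathcal E_1$ with probability at least $1/2-n/(\delta'N)$.

In $A(\mathbf a)$, consider giving rate $z_1$ to the sources of type $1$ and rate $z_2$ to the others. By (26) and the law of large numbers, with probability $1-o(1)$ this allocation has all loads at most $\theta$ and utility at least $NU(x_0)$. On that event $V(\theta)\ge NU(x_0)$. Since $U$ is concave and strictly increasing, an output that attains $\theta$ must then satisfy
$$\sum_s\bar x_s\ge Nx_0.\tag{29}$$
Consequently, (28) and (29) hold together in $\mathcal E_1$ with probability at least
$$\frac14-\frac n{\delta'N}-o(1).\tag{30}$$

**Step IV: Counting the outputs.** Condition on the Gaussian variables and on the algorithm's internal randomness. The reference feedback depends on $\mathbf a$ only through the integers $k$. The output therefore belongs to a set of at most $J^n$ vectors that does not depend on $\mathbf a$.

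A fixed vector $\bar{\mathbf x}\in[0,D]^N$ satisfying (29) has $E[\mathbf a\cdot\bar{\mathbf x}]\ge N\bar ax_0$. By Hoeffding's inequality, it satisfies (28) with probability at most $e^{-c_1N}$, where
$$c_1=\frac{2\delta^2\bar a^2x_0^2}{(\beta'-1)^2D^2}.$$
Hence (28) and (29) hold together with probability at most $J^ne^{-c_1N}$.

Take $c=\min\{\delta'/8,\ c_1/(2\ln J)\}$. This upper bound then tends to zero, while (30) is at least $1/8-o(1)$. The contradiction proves both parts. □
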